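\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{An elementary proof of stable wave propagation\\
in slowly kicked chains of excitable FitzHugh--Nagumo neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives an elementary proof of the theorem of Ambrosio and Mintchev on
periodic traveling waves in kicked feedforward chains of FitzHugh--Nagumo cells.
The cells have the nonlinearity $3u-u^3$ and are excitable, the kicks are
sufficiently strong, the time-scale ratio $\eps$ is small, and the forcing period
exceeds a bound that does not depend on $\eps$. We show that the map from one kick
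to the next is a contraction near the rest state. Existence and stability of the
wave both follow from this fact. The proof uses energy estimates and Liouville's
formula, and needs no slow manifolds or asymptotic analysis of the fold. It also
shows that the periodic response of the first cell is unique, and that each cell
locks to the wave from every initial state of the chain.
\end{abstract}

\section{Introduction}

The FitzHugh--Nagumo (FHN) equations~\cite{Fit,Nag} are a planar reduction of the
Hodgkin--Huxley model of the nerve impulse~\cite{HH}. In the excitable regime a
cell answers a strong stimulus with one spike and then returns to rest. Its response
to periodic stimuli is usually studied through a one-dimensional map in the
singular limit, followed by a perturbation argument; see Alexander, Doedel and
Othmer~\cite{ADO} and Coombes and Osbaldestin~\cite{CO}. In a feedforward chain one
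can then try to pass stability from each cell to the next. This was done by
Fernandez and Mintchev~\cite{FM} for piecewise affine phase oscillators, and by
Stewart and Wood~\cite{SW} for smoothly coupled cells, under a condition on
Floquet multipliers.

The present article concerns the chain $\{S_j\}_{j\ge1}$ introduced by Ambrosio and
Mintchev~\cite{AM}. Between kicks, every cell obeys
\begin{equation}\tag{FHN}\label{fhn}
\eps u'=f(u)-v,\qquad v'=u-c,\qquad\text{where } f(u)=3u-u^3 .
\end{equation}
A \emph{kick} replaces $v$ by $v-A$. The cell $S_1$ is kicked at the times
$0,\alpha,2\alpha,\dots$, and $S_{j+1}$ is kicked whenever $S_j$ \emph{fires}, that
is, crosses the threshold $u=K$ upward with $v<0$.

The main theorem of~\cite{AM} consists of Proposition~3, Corollary~6 and
Proposition~7 there (we refer throughout to the arXiv version). It states that for
strong kicks, small $\eps$ and $\alpha>\alpha_0$, the chain carries a locally stable
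$\alpha$-periodic traveling wave. The difficulty is that $\alpha_0$ must not depend
on $\eps$, although the linearized flow expands at a rate of order $1/\eps$ during
parts of each spike. Our aim is a short and complete proof of this theorem.

\subsection{Notation, definitions, and standing assumptions}

We fix $c$, $K$ and $A$ such that
\begin{equation}\tag{H}\label{H}
c<-1,\qquad K>c,\qquad A>f(c)-f(k),\quad\text{where } k=\max\{K,2\}.
\end{equation}
Thus the cell is excitable and its rest state $\bar z=(c,f(c))$ is below threshold.
The last condition makes precise the requirement in~\cite{AM} that $A$ be
sufficiently large. For $K\le2$ it says only that a kick takes $\bar z$ below the
local minimum value $-2$ of the cubic.

Let $\Phi_t$ be the flow of \eqref{fhn}, and let
\[
F_t(u,v)=\Phi_t(u,v-A)
\]
be the state at time $t$ after a kick. The state $\varphi_j(t)$ of $S_j$ is taken
left-continuous, so that at a kick time it is the state just before the kick. A
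cell fires exactly when its state lies on the half-line
\[
\Sigma=\{u=K,\ v<\min(0,f(K))\}.
\]
A solution of the chain is an \emph{$\alpha$-periodic traveling wave} (TW) with
delay $\beta$ if $\varphi_j(t)=\psi(t-(j-1)\beta)$ for all $j\ge1$ and $t\ge0$,
where $\psi:\R\to\R^2$ is $\alpha$-periodic.

\subsection{Plan for the paper}

Section~\ref{sec:main} states the theorem and compares its proof with the earlier
one. Section~\ref{sec:proof} contains the proofs. It opens with the case $\eps=0$,
which explains the idea but is not used afterwards. Section~\ref{sec:end} lists
what is left open.

\section{Main results}\label{sec:main}

\subsection{Low frequencies}

\begin{thm}\label{main}
Assume \eqref{H}. There are $\eps_0,\alpha_0>0$, depending only on $c,K,A$, such
that the following holds for all $\eps\in(0,\eps_0)$ and all $\alpha>\alpha_0$.
\begin{enumerate}
\item[(i)] The cell $S_1$ has a unique $\alpha$-periodic trajectory, and this
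trajectory fires once per period. Its state $z^*$ at the kick times is an
asymptotically stable fixed point of $F_\alpha$, and $F_\alpha^n(z)\to z^*$ for every
$z\in\R^2$.
\item[(ii)] The chain has an $\alpha$-periodic TW whose profile is this trajectory,
with a delay $\beta\in(0,\alpha)$.
\item[(iii)] For every initial state of the chain and every $j$, the cell $S_j$ is
kicked at an infinite sequence of times $t_j^0<t_j^1<\cdots$, and there is an
integer $m_j$ such that, as $n\to\infty$,
\[
t_j^n=(n+m_j)\alpha+(j-1)\beta+o(1),\qquad \varphi_j(t_j^n)\to z^* .
\]
In particular $t_j^{n+1}-t_j^n\to\alpha$.
\end{enumerate}
\end{thm}

Uniqueness is obtained in~\cite{AM} only for $\eps=0$, and the stability asserted
there is local. The last limit in (iii) is printed in \cite[Proposition~7]{AM} as
$t_{j+1}^n-t_j^n\to\alpha$. We read this as a transposition of indices, since by
(iii) that difference tends to $\beta$ modulo $\alpha$.

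\subsection{The method and its sources}

The argument in~\cite{AM} takes the shape of a spike from geometric singular
perturbation theory, including its extension to folds~\cite{Fen,KS}, and takes the
global stability of $\bar z$ as known. Brouwer's theorem then gives a periodic
orbit. Its stability is argued separately, from the sign of a weighted integral of
$f'(u)$. That argument is brief, but it does not estimate the weight or track the
dependence of $\alpha_0$ on $\eps$, and the stability of the chain is stated without
proof.

Here one contraction estimate gives all three parts of the theorem, and nothing is
assumed beyond basic ODE theory and Banach's fixed point theorem. The idea is as
follows. Shortly after a kick, Liouville's formula shows that every infinitesimal
perturbation is a bounded time shift, up to an error of size $e^{-\kappa/\eps}$
with $\kappa>0$. A time shift fades as the cell comes to rest. The error can
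afterwards grow by a factor of at most $e^{C/\sqrt\eps}$, which is too little to
matter. This crude bound replaces the analysis of the fold.

Several ingredients are borrowed. The weighted norm and its energy identity come
from~\cite{AM}, as does the plan of inducting along the chain. Comparing spikes by
their time lag is familiar from Somers and Kopell~\cite{SK} and is used
in~\cite{AM} for $\eps=0$. Liouville's formula plays the same role as in
Poincar\'e's stability criterion for planar cycles. Applying a linearized estimate
to the velocity itself is standard in contraction analysis~\cite{LS}. The cross
term in Step~1 below is the usual one for a damped oscillator, and the function $V$
in Step~3 is the energy plus a mixed potential in the sense of Brayton and
Moser~\cite{BM}.

\section{Existence and stability of the $\alpha$-periodic TW}\label{sec:proof}

\subsection*{The limit case $\eps=0$}

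In this limit the state lies on the left branch $u=u_-(v)\le-1$ or on the right
branch $u=u_+(v)\ge1$ of the cubic $v=f(u)$, and moves by $v'=u-c$. On reaching
$(1,2)$ it jumps to $(-2,2)$. A kick leaves the state on its branch, unless it
takes $v$ below $-2$, in which case the state lands on the right branch. The
following contains \cite[Proposition~1]{AM}.

\begin{prop}
Assume \eqref{H} and $\eps=0$. For all large $\alpha$, the cell $S_1$ has a unique
$\alpha$-periodic trajectory. It jumps across $u=K$ at each kick, and its state at
the kick times is asymptotically stable.
\end{prop}

\begin{proof}
Let $J\subset(-2,\infty)$ be a compact interval centered at $f(c)$ on which
$v-A<f(k)$ and $u_-(v)<K$. Between kicks, $|v|$ decreases at rate at least $1$ while
it is large. So for $\alpha\ge A+1$ the values of $v$ at the kick times eventually lie
in a fixed bounded set. The right branch is left at speed $v'\ge2$, and on the left
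branch $v$ tends monotonically to $f(c)$. Hence, for large $\alpha$, the states at
the kick times eventually lie on the left branch over $J$, and the map $F$ from one
kick to the next sends $J$ into its interior.

A kick at $v\in J$ lands at $u_+(v-A)>k\ge K$. The cell then spends the time
$s(v)=\int_{v-A}^2(u_+(q)-c)^{-1}dq$ on the right branch. If $w(t)$ denotes the
motion of $v$ on the left branch with $w(0)=2$, then
\begin{equation}\label{limit}
F(v)=w(\alpha-s(v)),\qquad F'(v)=\frac{w'(\alpha-s(v))}{u_+(v-A)-c}.
\end{equation}
Since $w'(t)\to0$ as $t\to\infty$, the map $F$ is a contraction of $J$ for large
$\alpha$.
\end{proof}

By \eqref{limit}, the derivative of $F$ is a bounded time shift multiplied by the
final velocity. We now show that this remains true for $\eps>0$, up to a
negligible error.

\subsection*{The case of small $\eps>0$}

We use the norm $\|(\xi,\eta)\|=(\eps\xi^2+\eta^2)^{1/2}$. By \eqref{H} we can fix
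$\delta>0$ and a closed Euclidean disc $B$ centered at $\bar z$ such that
\begin{equation}\label{B}
u<\min\{K,-1\}\quad\text{and}\quad v-A\le f(k)-2\delta\qquad\text{on }B .
\end{equation}

\begin{prop}\label{key}
Assume \eqref{H}. There are $\eps_0,\alpha_0>0$ such that for all
$\eps\in(0,\eps_0)$:
\begin{enumerate}
\item[(a)] every sequence $z_{n+1}=F_{a_n}(z_n)$ in $\R^2$ with all $a_n\ge\alpha_0$
eventually stays in $B$;
\item[(b)] for $z\in B$, the orbit $F_t(z)$, $t\ge0$, meets $\Sigma$ exactly once, at
a time $\tau(z)\in(0,\alpha_0)$ that depends continuously on $z$;
\item[(c)] for $t\ge\alpha_0$, the map $F_t$ sends $B$ into its interior, and
\[
\|F_t(z)-F_t(\tilde z)\|\le\tfrac12\|z-\tilde z\|\qquad(z,\tilde z\in B).
\]
\end{enumerate}
\end{prop}

\begin{proof}
All constants depend only on $c,K,A$, and $\eps\le1$ is small in terms of them. The
constant $C$ may change from line to line. Put
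\[
x=u-c,\qquad y=v-f(c),\qquad r=-(1+c)/2>0,
\]
so that $u=-1$ corresponds to $x=2r$. Then \eqref{fhn} reads
\[
\eps x'=-g(x)-y,\qquad y'=x,\qquad\text{where } g(x)=x^3+3cx^2+3(c^2-1)x .
\]

\medskip\noindent\textbf{Step 1. Energy.}
Along a solution of \eqref{fhn}, let $Z=(\xi,\eta)$ solve the variational equation
\begin{equation}\label{var}
\eps\xi'=f'(u)\xi-\eta,\qquad \eta'=\xi .
\end{equation}
Then $(\|Z\|^2)'=2f'(u)\xi^2$. Now $f'\le3$ everywhere, and $f'\le0$ outside the
\emph{strip} $|u|<1$. So if the solution spends a total time $\sigma$ in the strip
during $[s,t]$, then
\begin{equation}\label{growth}
\|Z(t)\|\le e^{3\sigma/\eps}\|Z(s)\| .
\end{equation}

The velocity $X=(u',v')=(x',x)$ solves \eqref{var}, and $|x|\le\|X\|$. Hence
$\|X\|$ is nonincreasing from any time at which it is less than $2r$. We claim that
for some constant $\lambda>0$,
\begin{equation}\label{decay}
\|X(s)\|\le r\quad\Longrightarrow\quad
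\|Z(t)\|\le2e^{-\lambda(t-s)}\|Z(s)\|\quad\text{for all }t\ge s .
\end{equation}
Indeed, $|x|\le r$ after time $s$, so $p=-f'(u)$ stays in a fixed interval
$[p_0,p_1]$ with $p_0>0$. Let $\gamma=1/p_1$ and $Q=\|Z\|^2+\gamma\eps\xi\eta$. For
small $\eps$ we have $\frac12\|Z\|^2\le Q\le\frac32\|Z\|^2$, and the inequality
$\gamma p|\xi\eta|\le\frac12p\xi^2+\frac12\gamma\eta^2$ gives
\[
Q'=-(2p-\gamma\eps)\xi^2-\gamma p\xi\eta-\gamma\eta^2
\le-\tfrac\gamma2\|Z\|^2\le-\tfrac\gamma3Q .
\]
This proves \eqref{decay} with $\lambda=\gamma/6$.

\medskip\noindent\textbf{Step 2. A single excursion.}
\emph{For every solution of \eqref{fhn} and every $\ell\ge\sqrt\eps$, the set of
times $t\ge0$ with $x(t)>\ell$ is an interval, possibly empty.}

It suffices to show that $x\le\sqrt\eps$ at all times after a local minimum of $x$.
We have $\eps x''=f'(u)x'-x$, so at such a minimum $x'=0$ and $x\le0$. As long as
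$x\le0$, the derivative $x'$ cannot reach $1$, for at that moment
\[
\eps x''=f'(u)-x=f'(c)+(6|c|-1)x-3x^2<0 .
\]
So if $x$ ever comes back to $0$, it does so with $0\le x'\le1$, and then
$\|X\|\le\sqrt\eps<2r$. By Step~1, $|x|\le\|X\|\le\sqrt\eps$ from that time on.

\medskip\noindent\textbf{Step 3. Bounds.}
Let $V=V_0+\frac12(\eps x^2+y^2)+xy+\int_0^xg$. For a large constant $V_0$, this
function is comparable to $1+x^4+y^2$, uniformly in $\eps$. Along solutions,
\begin{equation}\label{V}
V'=x^2-xg(x)-\eps x'^2\le C-\tfrac12x^4-(g(x)+y)^2 .
\end{equation}
The function $L=\sqrt V$ is at most $C(1+|x|^3+|g(x)+y|)$. Therefore
$L'=V'/(2L)\le-1$ wherever $L\ge L_0$, for some constant $L_0$. Also
$|\partial_yL|=|x+y|/(2L)$ is bounded, so a kick raises $L$ by at most a constant
$C_0$. Thus solutions exist for all positive times, and
\begin{equation}\label{L}
L(F_t(z))\le\max\{L_0,\ L(z)+C_0-t\}\qquad(z\in\R^2,\ t\ge0).
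\end{equation}
Fix a disc $D\supset B$ that contains $\{L\le L_0\}$ for every $\eps\le1$. By
\eqref{L}, every sequence $z_{n+1}=F_{a_n}(z_n)$ with all $a_n\ge C_0+1$ eventually
stays in $D$. Moreover, $|x|$, $|y|$ and $V$ are at most $C$ along all orbits
$F_t(z)$ with $z\in D$.

\medskip\noindent\textbf{Step 4. Return to rest.}
Along such an orbit, the identity in \eqref{V} gives
\[
\|X\|^2=-V'+2x^2-xg(x)\le-V'+C|x| .
\]
We have $|x|=y'$ where $x>\sqrt\eps$, and $|x|\le2\sqrt\eps-y'$ elsewhere. By Step~2,
these two cases split any $[0,T]$ into at most three intervals. Hence
$\int_0^T|x|\,dt\le2\sqrt\eps\,T+6\sup|y|$, and
\[
\frac1T\int_0^T\|X\|^2\,dt\le C\Bigl(\frac1T+\sqrt\eps\Bigr).
\]
Fix a constant $T$ so large that the right side is at most $r^2$ for all small
$\eps$. Then $\|X\|\le r$ at some time in $[0,T]$, and so $\|X(T)\|\le r$ by Step~1.
Since $y=-g(x)-\eps x'$, estimate \eqref{decay} applied to $X$ yields
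\begin{equation}\label{rest}
|x|+|y|\le C\|X\|\le Ce^{-\lambda t}\qquad(z\in D,\ t\ge T).
\end{equation}
So if $\alpha_0>\max\{T,C_0+1\}$ is a large enough constant, then $F_t(D)$ lies in
the interior of $B$ for all $t\ge\alpha_0$. This proves (a) and the first half
of (c).

\medskip\noindent\textbf{Step 5. The spike.}
From now on we consider the orbit $F_t(z)$ with $z\in B$. Since $v'=x$ is bounded,
\eqref{B} gives a constant $t_1\in(0,T)$ such that $v\le f(k)-\delta<0$ on
$[0,t_1]$. Also $f\ge f(k)$ on $(-\infty,k]$, because $k\ge2$. So
$\eps u'\ge\delta$ whenever $t\le t_1$ and $u\le k$. Consequently,
\begin{equation}\label{up}
\text{$u$ rises to $k$ within time $C\eps$, and then $u\ge k$ until time $t_1$.}
\end{equation}
During the rise the orbit crosses $\Sigma$ transversally. By Step~2 with
$\ell=K-c$, it never meets $\Sigma$ again. The crossing time is continuous in $z$
by the implicit function theorem. This proves (b).

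Let $t_2$ be the first time after $t_1$ at which $u=1$; it exists by \eqref{rest}.
Then $u'(t_2)\le0$, so $v(t_2)\ge f(1)=2$. As long as $u\ge-1$ we have $f(u)\le2$
and $v'\ge2r$, and therefore $\eps u'\le-2r(t-t_2)$. So $u$ reaches $-1$ by the time
$t_2+\sqrt{2\eps/r}$. By Step~2 with $\ell=2r$, it never exceeds $-1$ again. Thus
\begin{equation}\label{down}
\text{the total time spent in the strip after $t_1$ is at most $C\sqrt\eps$.}
\end{equation}

\medskip\noindent\textbf{Step 6. Contraction.}
Let $Z$ solve \eqref{var} along this orbit, with $\|Z(0)\|=1$. A kick is a
translation, so $Z(t)=DF_t(z)Z(0)$. By \eqref{growth} and \eqref{up} we have
$\|Z(t_1)\|\le C$. Write
\[
Z=\theta X+Y,\qquad\text{where }\theta=\eta(t_1)/v'(t_1).
\]
Then $Y$ solves \eqref{var}, and $|\theta|\le C$ because $v'(t_1)\ge k-c>3$.

Consider the Wronskian $W=u'\eta-v'\xi$. It satisfies $|W(0)|\le C/\eps$ and
Liouville's formula $\eps W'=f'(u)W$. Since $f'(u)\le-9$ for $u\ge k$, it follows
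from \eqref{up} that
\[
|W(t_1)|\le C\eps^{-1}e^{-9t_1/\eps}.
\]
By the choice of $\theta$ we have $Y(t_1)=(-W(t_1)/v'(t_1),\,0)$. So \eqref{growth}
and \eqref{down} give, for small $\eps$,
\[
\|Y(T)\|\le C\eps^{-1}\exp\Bigl(-\frac{9t_1}{\eps}+\frac{C}{\sqrt\eps}\Bigr)\le1 .
\]
As $\|X(T)\|\le r$, we obtain $\|Z(T)\|\le|\theta|r+1\le C$. By \eqref{decay},
\[
\|DF_t(z)\|\le Ce^{-\lambda t}\qquad(z\in B,\ t\ge T).
\]
Enlarge $\alpha_0$ so that $Ce^{-\lambda\alpha_0}\le\frac12$. Since $B$ is convex,
(c) follows.
\end{proof}

By Step~2, a cell fires at most once in any time interval free of kicks. By
induction on $j$, each cell therefore receives finitely many kicks in bounded time.
So the chain has a unique solution on $[0,\infty)$ for every initial state.

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\eps_0$ and $\alpha_0$ from Proposition~\ref{key}.

\medskip\noindent\textbf{The first cell.}
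By (c) and Banach's theorem, $F_\alpha$ has an asymptotically stable fixed point
$z^*$ in the interior of $B$, and $z^*$ attracts $B$. By (a) it attracts all of
$\R^2$, so there is no other fixed point. By (b) its trajectory fires once per
period. This is (i).

\medskip\noindent\textbf{The wave.}
Let $\beta=\tau(z^*)$, and let $\psi$ be the $\alpha$-periodic function equal to
$F_t(z^*)$ for $0<t\le\alpha$. The function $\varphi_j(t)=\psi(t-(j-1)\beta)$ is
kicked at the times $(j-1)\beta+\alpha\Z$ and fires at the times $j\beta+\alpha\Z$.
The latter are the kick times of $\varphi_{j+1}$, so these functions solve the
chain. This is (ii).

\medskip\noindent\textbf{Stability.}
The formula for $t_j^n$ holds for $j=1$, with $m_1=0$. Suppose that it holds for
some $j$, and put $z_n=\varphi_j(t_j^n)$ and $a_n=t_j^{n+1}-t_j^n$. Then
$z_{n+1}=F_{a_n}(z_n)$ and $a_n\to\alpha>\alpha_0$. For large $n$ we have $z_n\in B$
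by (a), and (c) gives
\begin{equation}\label{rec}
\|z_{n+1}-z^*\|\le\tfrac12\|z_n-z^*\|+\|F_{a_n}(z^*)-F_\alpha(z^*)\| .
\end{equation}
The last term tends to $0$, so $z_n\to z^*$. By (b), with finitely many exceptions,
the firing times of $S_j$ are exactly the times
$t_j^n+\tau(z_n)=t_j^n+\beta+o(1)$. This is the formula for $j+1$; the exceptions
only affect the integer $m_{j+1}$. Induction proves (iii).
\end{proof}

\begin{rem}
Inequality \eqref{rec} also shows that small errors stay small. If $z_0\in B$ and
all $a_n\ge\alpha_0$, then
\[
\sup_n\|z_n-z^*\|\le\|z_0-z^*\|+2\sup_n\|F_{a_n}(z^*)-F_\alpha(z^*)\| .
\]
So if a cell receives its first kick near $z^*$, and its kick times are uniformly
close to those of the wave, then its later firing times are uniformly close to
those of the wave as well. This passes along any finite number of cells.
\end{rem}

\section{Conclusion / future work}\label{sec:end}

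Under \eqref{H}, for small $\eps$ and long forcing periods, the map from one kick to
the next contracts a fixed disc that every orbit eventually enters. This accounts
for the periodic response, its uniqueness, and the locking of each cell to the
traveling wave.

We have not computed $\eps_0$ or $\alpha_0$. In particular, the values $c=-1.2$,
$K=0$, $A=1$ simulated in~\cite{AM} satisfy \eqref{H}, but we do not claim that the
theorem reaches the value $\eps=0.1$ used there. Nor do we claim that the
convergence in (iii) is uniform in $j$. Finally, the mixed-mode oscillations
of~\cite{AM} occur at shorter periods, where a kick arrives before the cell has
recovered. They are a separate result and are not treated here.

\end{document}
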